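# Unconstrained Dynamic Regret at All Frequencies in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Online Convex Optimization with an unbounded domain and a time-varying comparator. The sparse coding theorem of Zhang, Cutkosky and Paschalidis [ZCP23] bounds the regret by the cost of representing the comparator on a dictionary. Its algorithm updates every active feature, so it is fast for wavelets but needs time linear in the horizon, in every round, for the Fourier dictionary.

We strengthen this theorem for every dictionary. Each feature may be cut to any time interval and modulated at any real frequency, both chosen in hindsight, with only a polylogarithmic overhead in time. A single constant feature then gives a deterministic, anytime algorithm that takes $O(d\log^6T)$ worst-case time per round. Up to logarithms, it matches the Haar bound, the Fourier bound and the bounds of all translation-invariant kernels simultaneously. It also improves both wavelet guarantees of [ZCP23]: the number of switches becomes a total recurrence order, and the path length is measured at the best lag. The new bounds are minimax optimal up to logarithms, and can be $\tilde O(\sqrt T)$ where the earlier ones are linear. To reach them through the original theorem, a dictionary needs $\tilde\Omega(T)$ features with overlapping time spans.

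## 1 Introduction

Many changing environments move quickly but regularly. Electricity demand repeats a profile that is revised from time to time, and a rotating machine vibrates at a frequency that depends on its operating mode. A learner should benefit from such patterns without being told their periods, and without scanning all possible periods before each decision.

We consider *Online Convex Optimization* (OCO) with a known Lipschitz constant $G$. Round $t$ proceeds as follows.

1. The learner chooses $x_t\in\mathbb R^d$.
2. The environment $\mathcal E$ chooses a convex loss $l_t:\mathbb R^d\to\mathbb R$ that is $G$-Lipschitz in the Euclidean norm.
3. The learner pays $l_t(x_t)$ and observes some $g_t\in\partial l_t(x_t)$.

The horizon $T$ is unknown. The *unconstrained dynamic regret* against $u=(u_1,\ldots,u_T)$ is

$$\mathrm{Reg}_T(u)=\sup_{\mathcal E}\sum_{t=1}^T\big[l_t(x_t)-l_t(u_t)\big].$$

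The main theorem of [ZCP23] takes a dictionary of $N$ feature sequences. If $u=z^{(0)}+\sum_{n=1}^Nz^{(n)}$, where $z^{(n)}$ is a multiple of the $n$-th feature, then

$$\mathrm{Reg}_T(u)\le\tilde O\Big(\sum_{n=1}^N\|z^{(n)}\|+\sum_{t=1}^T\|z^{(0)}_t\|\Big).\tag{1}$$

With Haar wavelets, the algorithm takes $O(d\log T)$ time per round and guarantees

$$\mathrm{Reg}_T(u)\le\tilde O\Big(\|\bar u\|\sqrt T+\min\Big\{\sqrt{K\bar E},\sqrt{P\bar S}\Big\}\Big).\tag{2}$$

Here $\bar u$ is the comparator average, $K$ is the number of switches, and

$$P=\sum_{t<T}\|u_{t+1}-u_t\|,\qquad \bar S=\sum_t\|u_t-\bar u\|,\qquad \bar E=\sum_t\|u_t-\bar u\|^2.$$

Both terms in the minimum are at least $P/2$, so Eq.(2) can be linear in $T$ for a single sinusoid. The Fourier dictionary handles that example, but it has order $T$ active features per round. For this computational reason, the experiments of [ZCP23] use only a few harmonics of a known period. Our aim is to remove this conflict between the regret bound and the running time.

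### 1.1 Contribution

We make two contributions.

1. **A stronger sparse coding theorem.** For any dictionary $[h_{t,n}]$, we obtain the analogue of Eq.(1) over the infinite family
$$\mathbf 1[t\in J]\cos(\omega t+\varphi)\,h_{t,n},\qquad J\text{ an interval},\quad\omega,\varphi\in\mathbb R.$$
The time per round is $O(N(d+\log^6T))$, compared with $O(Nd)$ for reading the original features (Theorem 1). Taking $J=[1:T]$ and $\omega=0$ recovers Eq.(1), including its gradient adaptive form.

   One could obtain such a regret bound by discretizing the family and applying Eq.(1), at a cost of order $T$ per feature per round. Our speedup is exponential. Theorem 5 shows that it cannot come from a better choice of interval-supported features.

2. **Stronger quantitative bounds.** With one constant feature, we improve both parts of Eq.(2).
   - $K$ is replaced by $K^\star\le K+1$, the least total order of a piecewise linear recurrence satisfied by $u$ (Theorem 2).
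   - $P\bar S$ is replaced by $\min_rP_r\bar S_r\le 2P\bar S$, where $P_r$ compares $u_t$ with $u_{t-r}$ (Theorem 3).

   Both bounds are dimension-free and optimal up to logarithms (Theorem 4).

| Algorithm | Path bound | Switching bound | Time per round | Ex. 1 | Ex. 2, 3 |
|---|---|---|---|---|---|
| [JC22] | $\sqrt{(M+P)S}$ | $\sqrt{(1+K)MS}$ | $d\log T$ | $T$ | $T$ |
| [ZCP23], Haar | $\lVert\bar u\rVert\sqrt T+\sqrt{P\bar S}$ | $\lVert\bar u\rVert\sqrt T+\sqrt{K\bar E}$ | $d\log T$ | $T$ | $T$ |
| This paper | $\lVert\bar u\rVert\sqrt T+\min_r\sqrt{P_r\bar S_r}$ | $\lVert\bar u\rVert\sqrt T+\sqrt{K^\star\bar E}$ | $d\log^6T$ | $\sqrt T$ | $T^{3/4}$ |

*Table 1. Regret bounds up to logarithms, with $M=\max_t\|u_t\|$ and $S=\sum_t\|u_t\|$. The last two columns evaluate the better bound of each row on the examples of Section 3.2.*

We do not optimize the logarithmic factors. Our memory is nearly linear in $T$, whereas the Haar algorithm needs only logarithmic memory. Appendix C.3 shows that the stronger guarantee requires this.

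### 1.2 Related work

**Unconstrained dynamic regret.** The first row of Table 1 is due to Jacobsen and Cutkosky [JC22]. After [ZCP23], Jacobsen and Orabona [JO24] developed bounds based on a fixed quadratic norm of the sequence. For worst-case gradient norms, their Haar bound is at least the Haar instance of Eq.(1), by Cauchy–Schwarz.

Jacobsen, Rudi, Orabona and Cesa-Bianchi [JROC25] use a kernel chosen in advance, with time linear in $t$ in round $t$. They ask whether the usual $O(d\log T)$ cost can be restored. For their RKHS norm bound under Lipschitz losses, we obtain polylogarithmic time for all translation-invariant kernels at once. Recent work on gradient variation [ZJCZ26] and bandit feedback [RJCV26] refines other aspects of the problem.

**Dynamical models.** On bounded domains, [HW15, ZLZ18] measure the comparator by its deviation from a supplied dynamical model. For an unknown model in a general parametric family, [HW15] runs one learner per element of a cover. Our algorithm does not enumerate frequencies, lags or recurrences.

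**Spectral estimation.** Time-frequency dictionaries [MZ93] and atomic norms over continuous frequencies [BTR13] are established offline tools. Ostrovskii [Ost24], continuing work of Juditsky and Nemirovski, showed that solutions of an unknown order-$r$ recurrence can be denoised almost as well as $r$-sparse vectors. Our Lemma 4 is a counterpart of his bounds on reproducing filters, and it uses the same multiscale treatment of the boundary.

**Algorithmic ingredients.** We use $p$-norm potentials [GLS01], the separation of direction and magnitude [CO18], FreeGrad [MK20], addition of predictions [Cut19] and dyadic windows [DGS15]. Our computation is scheduled in the manner of online multiplication [FS74, vdH02]. The new step is an exact fast evaluation of a *nonlinear* potential of the entire running spectrum (Lemma 2).

### 1.3 Notation

We write $[a:b]$ for an integer interval, $\mathrm i$ for the imaginary unit, and $\|\cdot\|$ for the Euclidean norm of a vector or a flattened sequence. The sequence $v\mathbf 1_J$ equals $v$ on $J$ and zero elsewhere. $C$ is an absolute constant that may change between lines.

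In regret bounds, $\tilde O$ hides the factor $G$, an additive $\varepsilon G$ for a hyperparameter $\varepsilon>0$, and logarithmic factors. Running times count arithmetic operations and evaluations of elementary functions.

## 2 The modulated sparse coding framework

This section defines the enlarged dictionary and states the general theorem. The proofs are in Appendix A.

### 2.1 Setting

By convexity, it suffices to bound $\sum_t\langle g_t,x_t-u_t\rangle$ when $\|g_t\|\le G$.

Before round $t$, the learner receives features $h_{t,1},\ldots,h_{t,N}\in\mathbb R^{d\times k}$ of operator norm at most one. They may depend on the past. The general setting of [ZCP23] is $k=1$, and its Haar algorithm corresponds to $k=d$.

An *atom* is a sequence

$$z_t=\mathbf 1[t\in J]\;h_{t,n}\,\mathrm{Re}\big(ce^{\mathrm i\omega t}\big),$$

specified by an index $n$, an interval $J\subseteq[1:T]$, a frequency $\omega\in\mathbb R$ and a coefficient $c\in\mathbb C^k$.

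### 2.2 Main result

**A single window.** Consider $L=2^j$ rounds, numbered $s=0,\ldots,L-1$, with gradients $y_s\in\mathbb R^k$ of norm at most $G$. Set $m=j+1$. For an array $y=(y_0,\ldots,y_{L-1})$, define

$$F_i(y)=\frac1{2\pi}\int_0^{2\pi}\Big|\sum_sy_{s,i}e^{\mathrm i\omega s}\Big|^{2m}d\omega,\qquad \Phi(y)=\Big(\sum_{i=1}^kF_i(y)^{1/m}\Big)^{1/2}.$$

The exponent $2m$ is large enough for $\Phi$ to detect a peak at any frequency. It is also small enough for $F_i$ to be a polynomial of logarithmic degree, which is what makes fast computation possible.

Let $y^{<s}$ be the array with entries $s,s+1,\ldots$ set to zero, and let $\nabla_s$ be the gradient with respect to entry $s$.

> **Algorithm 1 (all frequencies on one window).** Given $\varepsilon'>0$, start one-dimensional FreeGrad with parameters $\varepsilon'$ and $G$. In round $s$:
> 1. Set $V_s=G^2+\sum_{s'<s}\|y_{s'}\|^2$ and $\Psi_s=\sqrt{\Phi^2(y^{<s})+mV_s}$.
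> 2. Set $w_s=-\nabla_s\Phi^2(y^{<s})/(2\Psi_s)$.
> 3. Obtain $b_s\in\mathbb R$ from FreeGrad and output $b_sw_s$.
> 4. Observe $y_s$ and send $\langle y_s,w_s\rangle$ to FreeGrad.

**Lemma 1 (Regret).** *Let $v_s=\mathrm{Re}\sum_ac_ae^{\mathrm i\omega_as}$ be any finite sum, and let $\beta=\sum_a\|c_a\|$. For every $n\le L$,*

$$\sum_{s<n}\langle y_s,b_sw_s-v_s\rangle\le\varepsilon'G+C\beta\sqrt{V_n}\,\log_2\!\big(2L(1+\beta/\varepsilon')\big).$$

**Lemma 2 (Computation).** *Algorithm 1 can be implemented exactly with $O(km^5)$ operations in every round.*

Each new gradient changes the spectrum at every frequency, so Lemma 2 cannot come from updating the spectrum itself. Instead, we expand $F_i$ as a polynomial in the next $B$ gradients. This expansion depends on the past only through $O(m^3B)$ Fourier coefficients of mixed powers of the spectrum, however long the past is. We maintain one such summary for each dyadic $B$.

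**General dictionary.** A *dyadic window* is an interval $[q2^j:(q+1)2^j-1]$ with $q\ge1$ and $j\ge0$. Round $t$ belongs to at most $\log_2(2t)$ of them.

> **Algorithm 2 (modulated sparse coding).** For each feature $n$ and dyadic window $I$, run Algorithm 1 during $I$, with gradients $h_{t,n}^\top g_t$ and parameter $\varepsilon_I=\varepsilon/(2N(\min I)^3)$. If its output is $\hat x_{t,n,I}$, predict
> $$x_t=\sum_{n=1}^Nh_{t,n}\sum_{I\ni t}\hat x_{t,n,I}.$$

**Theorem 1.** *Fix any $T$ and $u\in\mathbb R^{dT}$. Take any finite collection of atoms $z^{(a)}$, $a\ge1$, with parameters $(n_a,J_a,\omega_a,c_a)$, and put $z^{(0)}=u-\sum_{a\ge1}z^{(a)}$. In every environment, Algorithm 2 satisfies*

$$\sum_{t=1}^T\big[l_t(x_t)-l_t(u_t)\big]\le\varepsilon G+C\Lambda^2\sum_{a\ge1}\|c_a\|\sqrt{G^2+\sum_{t\in J_a}\|h_{t,n_a}^\top g_t\|^2}-\sum_{t=1}^T\langle g_t,z^{(0)}_t\rangle,$$

*where $\Lambda=\log_2\big(2NT(1+\sum_a\|c_a\|/\varepsilon)\big)$. Round $t$ takes $O(Nk\log^6(2t))$ operations, plus one matrix-vector product with each $h_{t,n}$ and with its transpose.*

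To recover Eq.(1), take $k=1$ and one atom per feature, with $J_a=[1:T]$, $\omega_a=0$ and $c_a$ real. Under the normalization $\sum_t\|h_{t,n}\|^2\ge1$ assumed in [ZCP23], each summand is at most $\sqrt2\,G\|z^{(a)}\|$.

## 3 The time-frequency algorithm

We now take $N=1$ and $h_{t,1}=I_d$. We call this instance the *time-frequency algorithm*. It needs no dictionary from the user, and round $t$ takes $O(d\log^6(2t))$ operations.

### 3.1 Time-frequency norm

For $v\in\mathbb R^{dT}$, define

$$\|v\|_{\rm TF}=\inf\Big\{\sum_a\|c_a\|\sqrt{|J_a|}\;:\;v_t=\sum_a\mathbf 1[t\in J_a]\,\mathrm{Re}(c_ae^{\mathrm i\omega_at})\text{ for all }t\in[1:T]\Big\}.$$

This is a norm, and maximizing over single atoms gives its dual:

$$\|y\|^*_{\rm TF}=\sup_{J,\omega}\,|J|^{-1/2}\Big\|\sum_{t\in J}y_te^{\mathrm i\omega t}\Big\|.\tag{3}$$

Singleton intervals show that $\|u\|_{\rm TF}\le TM$. Applying Theorem 1 to a nearly optimal decomposition therefore gives

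$$\mathrm{Reg}_T(u)\le\varepsilon G+CG\,\|u\|_{\rm TF}\,\log_2^2\!\big(2T(1+M/\varepsilon)\big).\tag{4}$$

This one bound contains several earlier ones.

**Proposition 1.** *The norm $\|u\|_{\rm TF}$ is at most each of the following:*

1. *$\sqrt2$ times the sum of the norms of the orthonormal Haar coefficients of $u$, when $T$ is a power of two;*
2. *the sum of the norms of the unitary discrete Fourier coefficients of $u$;*
3. *$\|f\|_\kappa\sqrt{T\kappa(0)}$, for every real positive semidefinite kernel $\kappa(t-t')$ and every $f$ in its coordinate-wise RKHS with $f(t)=u_t$ on $[1:T]$.*

In particular, the power law bounds that [ZCP23] derives for the full Fourier dictionary are attainable in polylogarithmic time per round.

### 3.2 Main result

Say that $u$ has *order at most $r\ge1$* on an interval $J$ if there are reals $p_0,\ldots,p_r$, not all zero, such that

$$\sum_{i=0}^rp_iu_{t+i}=0\quad\text{whenever }[t:t+r]\subseteq J.$$

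Constants have order at most one, and sinusoids have order at most two. Polynomials of degree less than $r$ and $r$-periodic sequences have order at most $r$. We impose no stability or separation condition on the characteristic roots.

Let $K^\star$ be the least value of $\sum_br_b$ over partitions of $[1:T]$ into intervals $J_b$ on which $u$ has order at most $r_b$. Partitioning into constant pieces gives $K^\star\le K+1$. Since $\bar E=0$ when $K=0$, we always have $K^\star\bar E\le2K\bar E$.

**Theorem 2 (Switching recurrences).** *For all $T$ and $u\in\mathbb R^{dT}$, the time-frequency algorithm guarantees*

$$\mathrm{Reg}_T(u)\le\tilde O\Big(\|\bar u\|\sqrt T+\sqrt{K^\star\bar E}\Big).$$

Next, put $v_t=u_t-\bar u$ on $[1:T]$ and $v_t=0$ elsewhere. For a lag $r\in[1:T]$, define

$$P_r=\sum_{t=1}^T\|v_t-v_{t-r}\|,\qquad\bar S_r=r\sum_{b\ge0}\ \max_{a\in[1:r]}\|v_{br+a}\|.$$

At lag one, $\bar S_1=\bar S$ and $P_1=\|u_1-\bar u\|+P\le2P$. At every lag,

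$$\bar S_r\le4MT,\qquad P_r\le2rM+\sum_{t=r+1}^T\|u_t-u_{t-r}\|.$$

**Theorem 3 (Path length at the best lag).** *For all $T$ and $u\in\mathbb R^{dT}$, the time-frequency algorithm guarantees*

$$\mathrm{Reg}_T(u)\le\tilde O\Big(\|\bar u\|\sqrt T+\min_{r\in[1:T]}\sqrt{P_r\bar S_r}\Big).$$

Both theorems are proved by bounding $\|u\|_{\rm TF}$. By the triangle inequality, they also apply term by term to a sum of trends and seasonal components with different periods.

In each example below $P=\Theta(T)$, so all the earlier bounds in Table 1 are linear.

**Example 1 (Unknown tone).** Let $u_t=\cos(\omega t)$ for an unknown $\omega\in[\pi/4,3\pi/4]$. Then $K^\star\le2$, and the regret is $\tilde O(\sqrt T)$.

**Example 2 (Frequency hopping).** Let $T=q^2$, identify $\mathbb R^2$ with $\mathbb C$, and take the Frank sequence $u_{aq+b+1}=e^{2\pi\mathrm iab/q}$ for $a,b\in[0:q-1]$. Then $K^\star\le2q$, and the regret is $\tilde O(T^{3/4})$. Even the full Fourier dictionary gives a linear bound here. Indeed, summing first over $a$ shows that all $T$ unitary Fourier coefficients of this complex sequence have modulus one.

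**Example 3 (Revised seasonal profile).** Let $u_t\in\{-1,1\}$ change sign in a constant fraction of the rounds. Suppose that, for some unknown $r\le\sqrt T$, we have $u_t=u_{t-r}$ in all but $O(\sqrt T)$ rounds. Then $P_r=O(\sqrt T)$, and the regret is $\tilde O(T^{3/4})$.

**Proof sketch.** A recurrence makes the Hankel matrix of the comparator low rank. The operator norm of the Hankel matrix of a test signal is controlled by Eq.(3). Pairing the two matrices gives Theorem 2. For Theorem 3, we expand each residue class modulo $r$ in Haar wavelets. Collecting one Haar coefficient across all classes gives a piecewise periodic signal, which has a cheap Fourier expansion. Appendix B has the details.

**Optimality.** The usual random sign construction, as in [ZLZ18], shows that neither bound can be improved by more than logarithms as a function of its statistics.

**Theorem 4.** *Let $d=1$ and $M>0$, and let $r,b,q$ be positive integers with $2rbq\le T$. For every deterministic algorithm there is a comparator with $\bar u=0$,*

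$$K^\star\le3rb,\qquad\bar E=2rbqM^2,\qquad P_r\le4rbM,\qquad\bar S_r=2rbqM,$$

*and*

$$\mathrm{Reg}_T(u)\ge GMrb\sqrt{q/2}\ \ge\ \frac G4\max\Big\{\sqrt{K^\star\bar E},\sqrt{P_r\bar S_r}\Big\}.$$

**Comparison with explicit dictionaries.** The *time span* of a feature is the smallest interval containing its support. The *width* of a dictionary is the largest number of time spans that share a round. For interval-supported features, this is the number of learners that the algorithm of [ZCP23] updates in its busiest round.

**Theorem 5.** *Let $d=1$, and fix any dictionary in $\mathbb R^T$ of width $W\ge1$. There is a comparator $u_t=\cos(\omega t)$ or $u_t=\sin(\omega t)$ for which every decomposition in Eq.(1) satisfies*

$$\sum_{n\ge1}\|z^{(n)}\|+\sum_t|z_t^{(0)}|\ \ge\ \frac1{13}\Big(\frac{T^2}{\sqrt W\log_2(2T)}\Big)^{1/3}.$$

At polylogarithmic width, Eq.(1) is therefore $\tilde\Omega(T^{2/3})$ on some sinusoid. To give our $\tilde O(\sqrt T)$ bound on all sinusoids, it needs $W=\tilde\Omega(T)$.

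## 4 Conclusion

Any dictionary can be closed under time localization and modulation with a polylogarithmic overhead in time. Applied to a constant feature, this extends the wavelet guarantees of [ZCP23] to oscillating and seasonal comparators, at nearly the same time per round. Some questions remain.

- Can the sixth power of the logarithm be reduced enough for practical horizons?
- Is there a similarly fast closure under time shifts of an arbitrary feature?
- Does Theorem 5 hold if width counts only the nonzero entries in each round?

## References

- [BTR13] B. N. Bhaskar, G. Tang, B. Recht. Atomic norm denoising with applications to line spectral estimation. *IEEE Trans. Signal Processing*, 2013.
- [CO18] A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- [Cut19] A. Cutkosky. Combining online learning guarantees. *COLT*, 2019.
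- [DGS15] A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.
- [FS74] M. Fischer, L. Stockmeyer. Fast on-line integer multiplication. *JCSS*, 1974.
- [GLS01] A. Grove, N. Littlestone, D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 2001.
- [HW15] E. Hall, R. Willett. Online convex optimization in dynamic environments. *IEEE J. Selected Topics in Signal Processing*, 2015.
- [JC22] A. Jacobsen, A. Cutkosky. Parameter-free mirror descent. *COLT*, 2022.
- [JO24] A. Jacobsen, F. Orabona. An equivalence between static and dynamic regret minimization. *NeurIPS*, 2024.
- [JROC25] A. Jacobsen, A. Rudi, F. Orabona, N. Cesa-Bianchi. Dynamic regret reduces to kernelized static regret. *NeurIPS*, 2025.
- [MK20] Z. Mhammedi, W. Koolen. Lipschitz and comparator-norm adaptivity in online learning. *COLT*, 2020.
- [MZ93] S. Mallat, Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Processing*, 1993.
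- [Ost24] D. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.
- [RJCV26] A. Rumi, A. Jacobsen, N. Cesa-Bianchi, F. Vitale. Parameter-free dynamic regret for unconstrained linear bandits. arXiv:2603.25916.
- [vdH02] J. van der Hoeven. Relax, but don't be too lazy. *J. Symbolic Computation*, 2002.
- [ZCP23] Z. Zhang, A. Cutkosky, I. Paschalidis. Unconstrained dynamic regret via sparse coding. *NeurIPS*, 2023.
- [ZJCZ26] Y. Zhao, A. Jacobsen, N. Cesa-Bianchi, P. Zhao. Gradient-variation regret bounds for unconstrained online learning. *COLT*, 2026.
- [ZLZ18] L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.

# Appendix

**Organization.** Appendix A proves the general theorem. Appendix B bounds the time-frequency norm. Appendix C proves the lower bounds.

## A Detail on the general framework

### A.1 Static subroutine

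We use the following guarantee of one-dimensional FreeGrad, which takes $O(1)$ operations per round.

**Lemma 3 ([MK20, Theorem 20]).** *Suppose $|\gamma_s|\le G$, and let $V=G^2+\sum_{s<n}\gamma_s^2$. For all $n$ and $b\in\mathbb R$,*

$$\sum_{s<n}\gamma_s(b_s-b)\le\varepsilon'G+\max\left\{2|b|\sqrt{V\log_+\frac{2|b|V}{\varepsilon'G^2}},\ 4|b|G\log\frac{4|b|\sqrt V}{\varepsilon'G}\right\}.$$

*Here $\log_+=\max\{0,\log\}$, and the maximum is zero when $b=0$.*

### A.2 Proof of Lemma 1

**Step 1: three properties of $\Phi$.**

(a) $\Phi$ is a norm, since it is the Euclidean combination of coordinate-wise $L_{2m}$ norms. If $y$ has only one nonzero entry $y_s$, then $\Phi(y)=\|y_s\|$.

(b) For all arrays $y$ and $\delta$,

$$\Phi^2(y+\delta)\le\Phi^2(y)+\langle\nabla\Phi^2(y),\delta\rangle+(2m-1)\Phi^2(\delta).$$

This is the usual smoothness of $L_p$ with $p=2m$. To check it for complex trigonometric polynomials $f$ and $e$, put $F(\tau)=\|f+\tau e\|_p^p$. Differentiation and Hölder's inequality give

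$$F''\le p(p-1)F^{1-2/p}\|e\|_p^2.$$

If $F$ never vanishes, then

$$(F^{2/p})''\le\tfrac2pF^{2/p-1}F''\le2(p-1)\|e\|_p^2.$$

If $F(\tau_0)=0$, then $F^{2/p}=(\tau-\tau_0)^2\|e\|_p^2$, and the same bound holds. Taylor's theorem and a sum over coordinates prove (b).

(c) For every $\omega$, we have $\|\sum_sy_se^{\mathrm i\omega s}\|\le2\Phi(y)$.

Indeed, the $m$-th power of $\sum_sy_{s,i}e^{\mathrm i\omega s}$ has at most $mL\le4^m$ Fourier coefficients. By Parseval, their squared moduli sum to $F_i(y)$. Cauchy–Schwarz gives $|\sum_sy_{s,i}e^{\mathrm i\omega s}|^{2m}\le4^mF_i(y)$. Take $m$-th roots and sum over $i$.

**Step 2: the direction.** Since $\Phi$ is a norm, $|\langle\nabla\Phi^2(y),\delta\rangle|\le2\Phi(y)\Phi(\delta)$. Together with (a), this gives $\|w_s\|\le1$. Hence $\gamma_s=\langle y_s,w_s\rangle$ satisfies $|\gamma_s|\le\|y_s\|\le G$.

By (a) and (b), $\Psi_{s+1}^2\le\Psi_s^2-2\Psi_s\gamma_s+3m\|y_s\|^2$. Concavity of the square root and $\Psi_s\ge\sqrt{mV_s}$ give

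$$\Psi_{s+1}\le\Psi_s-\gamma_s+\frac{3\sqrt m\,\|y_s\|^2}{2\sqrt{V_s}}.$$

As $V_s\ge\sum_{s'\le s}\|y_{s'}\|^2$, we have $\sum_{s<n}\|y_s\|^2/\sqrt{V_s}\le2\sqrt{V_n}$. Summing from $\Psi_0=G\sqrt m$ yields

$$\sum_{s<n}\gamma_s\le4\sqrt{mV_n}-\Phi(y^{<n}).\tag{5}$$

**Step 3: the magnitude.** By (c), $-\sum_{s<n}\langle y_s,v_s\rangle\le2\beta\Phi(y^{<n})$. Combining this with Eq.(5),

$$\sum_{s<n}\langle y_s,b_sw_s-v_s\rangle\le\sum_{s<n}\gamma_s(b_s-2\beta)+8\beta\sqrt{mV_n}.$$

Apply Lemma 3 with $b=2\beta$, using $G^2\le V\le V_n\le2LG^2$ and $m=\log_2(2L)$. ∎

### A.3 Proof of Lemma 2

It suffices to compute $F_i(y^{<s})$ and its derivative in entry $s$, for each coordinate $i$. The $i$-th coordinate of $\nabla_s\Phi^2$ is then $m^{-1}F_i^{1/m-1}\partial_sF_i$, or zero if $F_i=0$. Fix a coordinate, drop its index, and set $y_s=0$ for $s<0$.

**Step 1: a matrix of mixed powers.** Define the Laurent polynomials

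$$Y_s(\zeta)=\sum_{\tau<s}y_\tau\zeta^{\tau-s},\qquad Q_s[p,q]=Y_s(\zeta)^p\,Y_s(1/\zeta)^q,\quad p,q\in[0:m],$$

with $0^0=1$. On the unit circle, $Y_s(1/\zeta)$ is the conjugate of $Y_s(\zeta)$. Placing $\delta$ in entry $s$ replaces $Y_s$ by $Y_s+\delta$. Writing $[\zeta^0]$ for the constant coefficient, we obtain

$$F(y^{<s})=[\zeta^0]\,Q_s[m,m],\qquad\partial_sF(y^{<s})=2m\,[\zeta^0]\,Q_s[m,m-1].\tag{6}$$

**Step 2: advancing by $B$ rounds.** We have

$$Y_{s+B}=\zeta^{-B}Y_s+D,\qquad D(\zeta)=\sum_{\tau=s}^{s+B-1}y_\tau\zeta^{\tau-s-B}.$$

Let $\Gamma$ be the lower triangular matrix with entries $\Gamma[p,p']=\binom p{p'}\zeta^{-Bp'}D^{p-p'}$. The binomial theorem gives $Y_{s+B}^p=\sum_{p'}\Gamma[p,p']Y_s^{p'}$. Therefore

$$Q_{s+B}=\Gamma(\zeta)\,Q_s\,\Gamma(1/\zeta)^\top.\tag{7}$$

All exponents in $\Gamma(\zeta)$ lie in $[-mB:0]$, and all exponents in $\Gamma(1/\zeta)$ lie in $[0:mB]$. Consequently, the coefficients of $Q_{s+B}$ with exponents in $[-R:R]$ are determined exactly by $D$ and the coefficients of $Q_s$ with exponents in $[-R-mB:R+mB]$.

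**Step 3: tables.** For $\ell\ge0$ and $s$ a multiple of $2^\ell$, let *table $(\ell,s)$* consist of the coefficients of $Q_s$ with exponents in $[-3m2^\ell:3m2^\ell]$. For $s\le0$ this table is known: $Q_s[0,0]=1$ and all other entries vanish.

For $0<s<L$, put

$$s'=2^{\ell+1}\big(\lfloor s/2^{\ell+1}\rfloor-1\big),\qquad B=s-s'\in\{2\cdot2^\ell,\ 3\cdot2^\ell\}.$$

Since $3m2^\ell+mB\le3m2^{\ell+1}$, Step 2 computes table $(\ell,s)$ from table $(\ell+1,s')$ and the gradients $y_{s'},\ldots,y_{s-1}$.

All polynomials in this computation have length $O(m2^\ell)$, and $\log(m2^\ell)=O(m)$. Forming $\Gamma$ and evaluating Eq.(7) on the truncated matrix take:

- $O(m^2)$ zero-padded fast Fourier transforms, each costing $O(m^22^\ell)$;
- two products of $(m+1)\times(m+1)$ matrices at each of $O(m2^\ell)$ evaluation points.

The total is $O(m^42^\ell)$ operations.

**Step 4: the schedule.** Spread the work for table $(\ell,s)$ evenly over rounds $s,\ldots,s+2^\ell-1$, doing each share before that round's prediction. The required gradients are known at the start of round $s$. Table $(\ell+1,s')$ is ready as well, because it is finished by round $s'+2^{\ell+1}-1<s$.

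Each level thus costs $O(m^4)$ per round, and fewer than $m$ levels have a nontrivial table. Table $(0,s)$ is finished before the prediction of round $s$, and it contains both coefficients in Eq.(6). ∎

The tables do not rely on very long numbers. If the gradients are $b$-bit integers, their entries are integers with $O(m(b+m))$ bits.

### A.4 Proof of Theorem 1

At most $1+\log_2s\le s$ dyadic windows start at round $s$. Hence the parameters of all copies sum to at most $\frac\varepsilon2\sum_{s\ge1}s^{-2}\le\varepsilon$.

Partition each $J_a$ into its maximal dyadic windows. There are at most two of each length, so at most $2\log_2(2T)$ in total. Give copy $(n,I)$ the comparator

$$v_{t,n,I}=\sum_a\mathrm{Re}(c_ae^{\mathrm i\omega_at}),$$

where the sum runs over atoms with $n_a=n$ whose partition contains $I$. Passing to the window's local time only changes the phases of the coefficients. Unused windows, including those unfinished at time $T$, get the zero comparator. Then

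$$\sum_{t=1}^T\langle g_t,x_t-u_t\rangle=\sum_{n,I}\ \sum_{t\in I,\,t\le T}\big\langle h_{t,n}^\top g_t,\ \hat x_{t,n,I}-v_{t,n,I}\big\rangle-\sum_{t=1}^T\langle g_t,z_t^{(0)}\rangle.$$

Apply Lemma 1 to each copy that has started. Its logarithm is at most $C\Lambda$, because $|I|\le\min I\le T$ and $\varepsilon_I\ge\varepsilon/(2NT^3)$. Atom $a$ appears in at most $2\Lambda$ copies, and in each it contributes at most

$$C\Lambda\|c_a\|\sqrt{G^2+\sum_{t\in J_a}\|h_{t,n_a}^\top g_t\|^2}.$$

This proves the regret bound. In round $t$, each feature has at most $\log_2(2t)$ active copies, all with $m\le\log_2(2t)$. Lemma 2 gives the running time. ∎

## B Detail on the time-frequency algorithm

### B.1 Proof of Proposition 1

A unit Haar wavelet on $I$ consists of two constant pieces of length $|I|/2$ and height $\pm|I|^{-1/2}$. Their total cost is $\sqrt2$. The unit constant feature has cost one. This proves the first claim. The inverse discrete Fourier transform is a decomposition with $J_a=[1:T]$, which proves the second.

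For the third, Herglotz's theorem gives $\kappa(t)=\int e^{\mathrm i\omega t}d\mu(\omega)$ on the integers, for a nonnegative measure $\mu$ of mass $\kappa(0)$. For any $y\in\mathbb R^{dT}$, the reproducing property gives

$$\langle y,u\rangle^2\le\|f\|_\kappa^2\sum_{t,t'}\kappa(t-t')\langle y_t,y_{t'}\rangle=\|f\|_\kappa^2\int\Big\|\sum_ty_te^{\mathrm i\omega t}\Big\|^2d\mu\le\|f\|_\kappa^2\,\kappa(0)\,T\,\big(\|y\|_{\rm TF}^*\big)^2.$$

Duality finishes the proof. ∎

### B.2 Switching recurrences

**Lemma 4.** *If $v$ has order at most $r$ on $J$, then $\|v\mathbf 1_J\|_{\rm TF}\le C\sqrt{r\log_2(2|J|)}\,\|v\mathbf 1_J\|$.*

*Proof.* **Step 1: interior intervals.** For $I=[a:b]$ of length $\ell$, put $I^+=[a-\ell+1:b+\ell-1]$. We claim that $I^+\subseteq J$ implies

$$\|v\mathbf 1_I\|_{\rm TF}\le\sqrt r\,\|v\mathbf 1_{I^+}\|.\tag{8}$$

For a sequence $f$, let $H(f)$ be the matrix with $\ell$ columns whose column $j\in[0:\ell-1]$ stacks the vectors $f_{s+j}$ for $s\in[a-\ell+1:b]$. Each column uses only indices in $I^+$, and it contains every index of $I$ exactly once. Thus, for any $y\in\mathbb R^{dT}$,

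$$\langle H(y\mathbf 1_I),H(v)\rangle=\ell\,\langle y,v\mathbf 1_I\rangle,\qquad\|H(v)\|_F\le\sqrt\ell\,\|v\mathbf 1_{I^+}\|.$$

The rank of $H(v)$ is at most $r$. This is immediate if $\ell\le r$. Otherwise, the $\ell-r$ shifts of $(p_0,\ldots,p_r)$ are linearly independent vectors in its kernel. The nuclear norm of $H(v)$ is therefore at most $\sqrt{r\ell}\,\|v\mathbf 1_{I^+}\|$.

The matrix $H(y\mathbf 1_I)$ acts by correlation with $y\mathbf 1_I$. By Parseval and Eq.(3), its operator norm is at most

$$\sup_\omega\Big\|\sum_{t\in I}y_te^{\mathrm i\omega t}\Big\|\le\sqrt\ell\,\|y\|_{\rm TF}^*.$$

Duality of the operator and nuclear norms gives $\langle y,v\mathbf 1_I\rangle\le\sqrt r\,\|v\mathbf 1_{I^+}\|\,\|y\|^*_{\rm TF}$. This proves Eq.(8).

**Step 2: the boundary.** Relabel $J$ as $[1:n]$, and let $n'=\lceil n/2\rceil$. Partition $[1:n']$ by intersecting it with $\{1\}$ and with the two halves of each $[2^j:2^{j+1}-1]$, $j\ge1$.

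A piece $I$ at scale $j$ has length at most $2^{j-1}$, so $I^+\subseteq(2^{j-1},5\cdot2^{j-1})$. The right endpoint of $I^+$ is also at most $2n'-1\le n$. Hence $I^+\subseteq J$, and each round lies in at most six of these enlarged pieces. Partition $[n'+1:n]$ by the mirror construction.

Altogether there are $O(\log(2n))$ pieces, and each round lies in at most twelve enlargements. Sum Eq.(8) over the pieces and apply Cauchy–Schwarz. ∎

**Proof of Theorem 2.** The constant sequence $\bar u$ has time-frequency norm at most $\|\bar u\|\sqrt T$. Let $v=u-\bar u$, and take a partition attaining $K^\star$. Multiplying the polynomial $\sum_ip_i\zeta^i$ by $\zeta-1$ shows that $v$ has order at most $r_b+1\le2r_b$ on $J_b$. By Lemma 4 and Cauchy–Schwarz,

$$\|v\|_{\rm TF}\le C\sqrt{\log_2(2T)}\sum_b\sqrt{r_b}\,\|v\mathbf 1_{J_b}\|\le C\sqrt{K^\star\bar E\log_2(2T)}.$$

Now apply Eq.(4). ∎

### B.3 Path length at the best lag

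**Proof of Theorem 3.** Fix $r$. By Eq.(4), it suffices to show that the centered sequence $v$ satisfies

$$\|v\|_{\rm TF}\le C\log_2(2T)\sqrt{P_r\bar S_r}.$$

We extend the scale-by-scale estimate of [ZCP23] to $r$ interleaved sequences.

**Step 1: periodic pieces.** An $r$-periodic sequence with values $c_1,\ldots,c_r\in\mathbb R^d$ can be written as $\sum_{q=1}^r\theta_qe^{2\pi\mathrm iqt/r}$, where $\sum_q\|\theta_q\|^2=r^{-1}\sum_a\|c_a\|^2$. Its restriction to an interval $J$ therefore has time-frequency norm at most

$$\sqrt{|J|}\sum_q\|\theta_q\|\le\Big(|J|\sum_a\|c_a\|^2\Big)^{1/2}.\tag{9}$$

**Step 2: Haar coefficients.** Let $n$ be the least power of two with $nr\ge T$. For $b\in[0:n-1]$ and $a\in[1:r]$, put

$$\pi_{b,a}=\|v_{br+a}-v_{(b-1)r+a}\|,\qquad\mu_b=\max_a\|v_{br+a}\|.$$

Then $r\sum_b\mu_b=\bar S_r$. Also $\sum_{b,a}\pi_{b,a}\le2P_r$, because each residue class starts at zero, so its final jump back to zero is at most its preceding path length.

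Let $f$ range over the unnormalized Haar features on $[0:n-1]$, including the constant one. Each takes values $\pm1$ on its support $D_f$. We have

$$v_{br+a}=\sum_ff(b)\,c_{f,a},\qquad c_{f,a}=\frac1{|D_f|}\sum_{b\in D_f}f(b)\,v_{br+a}.$$

These coefficients satisfy

$$|D_f|\,\|c_{f,a}\|\le\sum_{b\in D_f}\mu_b,\qquad\|c_{f,a}\|\le\sum_{b\in D_f}\pi_{b,a}.\tag{10}$$

The first bound is the triangle inequality. For the second, if $f$ has mean zero, subtract the first value on $D_f$ from every term and telescope. If $f$ is constant, telescope from $v_{a-r}=0$.

**Step 3: summation.** The component $br+a\mapsto f(b)c_{f,a}$, restricted to $[1:T]$, consists of at most two $r$-periodic pieces, each of length at most $r|D_f|$. By Eq.(9) and Eq.(10), its time-frequency norm is at most

$$2\Big(r|D_f|\sum_a\|c_{f,a}\|^2\Big)^{1/2}\le2\Big(r\sum_{b\in D_f}\mu_b\Big)^{1/2}\Big(\sum_{b\in D_f}\sum_a\pi_{b,a}\Big)^{1/2}.$$

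Supports at one scale are disjoint. By Cauchy–Schwarz, each scale contributes at most $2\sqrt{2P_r\bar S_r}$. Counting the constant feature, there are $1+\log_2n\le\log_2(4T)$ scales. ∎

## C Detail on the lower bounds

### C.1 Proof of Theorem 4

Let $n=rbq$. Use linear losses whose gradients are independent and uniform on $\{-G,G\}$ for $t\le n$, and zero afterwards. The learner's expected loss is zero.

Split $[1:n]$ into $b$ blocks of length $rq$, and split each block into its $r$ residue classes. On each class, let $u_t$ be the constant in $\{-M,M\}$ with the smaller loss. Set $u_{n+t}=-u_t$ for $t\in[1:n]$, and $u_t=0$ for $t>2n$.

Then $\bar u=0$, $\bar E=2nM^2$ and $\bar S_r=2nM$. There are $2b$ periodic blocks and at most one zero block, so $K^\star\le2rb+1\le3rb$. The $2b-1$ internal block boundaries each contribute at most $2rM$ to $P_r$, and the two outer ones at most $rM$ each. Thus $P_r\le4rbM$.

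By Khintchine's inequality, the expected loss of $u$ on each of the $rb$ classes is at most $-GM\sqrt{q/2}$. Some realization therefore has regret at least $GMrb\sqrt{q/2}$. ∎

### C.2 Proof of Theorem 5

Normalize the features $h_n$ to unit norm. Add the $T$ coordinate vectors as features, to represent the reconstruction error. The width is now at most $2W$, and the cost of a decomposition is the $\ell_1$ norm of its coefficients.

Suppose that every $\cos(\omega t)$ and $\sin(\omega t)$ has a decomposition of cost at most $R$. Then $e_\omega=(e^{\mathrm i\omega t})_{t\in[1:T]}$ has a complex decomposition of cost at most $2R$. In particular, $2R\ge\sqrt T$. Put

$$q=\lceil64R^2/T\rceil\le68R^2/T,\qquad\lambda=\log_2(2T).$$

**Step 1: sparse approximation.** We use Maurey's sampling argument. Draw $q$ features independently, with probabilities proportional to the moduli of their coefficients, and average the resulting unbiased estimates of $e_\omega$. The mean squared error is at most $4R^2/q\le T/16$. Hence, for every $\omega$, some combination $f_\omega$ of at most $q$ features has cost at most $2R$ and satisfies $\|e_\omega-f_\omega\|\le\sqrt T/4$.

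**Step 2: choosing the frequency.** Call a feature *long* if its time span has more than $T/(2q)$ rounds, and *short* otherwise. The spans have total length at most $2WT$, so there are at most $4Wq$ long features. By Parseval, the average over $\omega$ of

$$\sum_{n\text{ long}}\ \sum_{\text{dyadic windows }I\subseteq[1:T]}|\langle h_n\mathbf 1_I,e_\omega\rangle|^2$$

is at most $4Wq\lambda$. Fix an $\omega$ at which this sum is at most $4Wq\lambda$.

**Step 3: removing the short features.** Let $\Omega$ be $[1:T]$ minus the time spans of the short features used by $f_\omega$. Then $|\Omega|\ge T/2$. Also, $\Omega$ is a union of at most $q+1\le2q$ disjoint intervals, and hence of at most $4q\lambda$ disjoint dyadic windows.

By Cauchy–Schwarz, every long feature satisfies $|\langle h_n\mathbf 1_\Omega,e_\omega\rangle|\le4q\lambda\sqrt W$. Only long features contribute to $f_\omega$ on $\Omega$. Therefore

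$$\frac T2\le\langle e_\omega\mathbf 1_\Omega,e_\omega\rangle\le|\langle f_\omega\mathbf 1_\Omega,e_\omega\rangle|+\frac T4\le8Rq\lambda\sqrt W+\frac T4.$$

It follows that $T^2\le2176\,R^3\lambda\sqrt W$. Since $2176<13^3$, this is impossible when $R$ equals the bound in the theorem. ∎

### C.3 Memory

Let $d=G=1$, and let $r$ divide $T$. Suppose a deterministic algorithm keeps $B$ bits between rounds, in addition to the round number. Suppose also that it has regret at most $T/4$ against every $r$-periodic sign sequence $u$.

Use the losses $l_t(x)=|x-u_t|$. The comparator has zero loss, and each sign error costs the algorithm at least one. Hence some period contains at most $r/4$ sign errors.

The index of this period, the memory at its start and the positions of its errors determine the whole sign pattern, by simulating the algorithm. There are at most $2^{0.82r}$ subsets of $[1:r]$ of size at most $r/4$. Thus $2^r\le T\,2^B\,2^{0.82r}$, which gives

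$$B\ge0.18\,r-\log_2T.$$

For $\varepsilon=1$ and $T$ a large power of two, the bound of Theorem 2 is at most $T/4$ on all such sequences for some power of two $r=\tilde\Omega(T)$. Every deterministic algorithm with that guarantee therefore needs $\tilde\Omega(T)$ bits of memory. ∎
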